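# Exact Limits of the Oracle Property in Stochastic Frontier Models with Many Efficient Firms

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive LASSO of Jung (2019) selects the fully efficient firms in a panel of $N$ firms and $T$ periods, and estimates the frontier as if those firms were known. We determine how far both conclusions can be improved when the noise is i.i.d. with an unknown law of finite variance, the inputs are bounded, and a fixed share of firms is efficient. Let $d$, assumed bounded, be the ratio of the smallest admissible positive inefficiency to the largest admissible noise standard deviation. Uniformly consistent selection is possible if and only if $N\rho(d)^T/\sqrt{\log N}\to0$, where $\rho$ is given by the lowest characteristic value of Mathieu's equation. The least favorable noise is a lattice law. The LASSO does not reach this boundary, and for fixed $d$ neither does any rule that judges each firm by its own data. We also derive efficiency bounds for the frontier, the slopes and the inefficiencies. One estimator attains them after any consistent selection, as $N,T\to\infty$ at arbitrary relative rates. The bounds lie strictly below the LASSO's variances for every non-normal noise law.

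**Keywords** Panel Data, Stochastic Frontier, Zero Inefficiency, Exact Recovery, Least Favorable Distribution, Semiparametric Efficiency.

## 1 Introduction

Efficiency studies often ask which firms operate on the frontier and where that frontier lies. In the fixed effect model of Schmidt and Sickles (1984), both questions are usually answered from the least squares firm effects. Horrace and Schmidt (2000) use these effects to construct subsets of best firms. Jung (2019), published in revised form as Horrace, Jung and Lee (2023), assumes that a positive share of firms is exactly efficient and penalizes the individual inefficiencies. His oracle theorem has two parts: the efficient firms are selected consistently, and the estimates are asymptotically normal with least squares variances. The model specifies only that the noise is i.i.d. with mean zero and finite variance. Its tuning conditions require $T\eta^2/(\log N)^2\to\infty$, where $\eta$ is the smallest positive inefficiency.

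Sharp selection thresholds are known for normal noise (Butucea, Ndaoud, Stepanova and Tsybakov, 2018). Under a variance bound alone, the mean estimators of Catoni (2012) and Lee and Valiant (2022) reproduce the normal constant to first order when $\log N=o(T)$. These results do not locate the threshold for a fixed $\eta$, where the critical $T$ is of order $\log N$. They also make no use of the fact that all firms share one noise law.

We give a necessary and sufficient condition for selection. Suppose that the noise variance is at most $\bar\sigma^2$ and that $d=\eta/\bar\sigma$ is bounded. Then the efficient firms can be recovered with probability tending to one, uniformly over the model, exactly when

$$
\frac{N\rho(d)^T}{\sqrt{\log N}}\to0,\qquad \rho(d)=\min_{q>0}\frac{4d^{-2}-\mathsf a_0(q)}{2q}. \tag{1.1}
$$

Here $\mathsf a_0(q)$ is the smallest $a$ for which Mathieu's equation $y''+(a-2q\cos2z)y=0$ has a nonzero $\pi$-periodic solution. For fixed $d$, condition (1.1) locates the required number of periods up to a bounded additive term. That number is of order $\log N$, whereas uniform consistency of the LASSO requires $T/N\to\infty$.

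We then turn to the second part of the oracle theorem. Let $\delta_0$ be the share of efficient firms, $\sigma^2$ the noise variance, and $I\in[\sigma^{-2},\infty]$ its Fisher information. Leaving the inputs aside, the LASSO frontier has variance $\sigma^2/\delta_0$ on the $\sqrt{NT}$ scale. We show that the optimal variance is

$$
\sigma^2+\frac{1-\delta_0}{\delta_0I}.
$$

Thus the inefficient firms carry information about the frontier unless the noise is normal, although each has its own unrestricted effect. When $I=\infty$, as for uniform noise, the frontier can be estimated as accurately as if every firm were efficient.

The source of this gain is the adaptivity of location contrasts (Stein, 1956; Bickel, 1982). Park and Simar (1994) and Park, Sickles and Simar (1998) derive efficiency bounds for panel frontiers with normal noise and randomly distributed effects. Here the noise need not have a density, and the number of incidental parameters may be exponential in $T$.

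Section 2 describes the model and the least favorable noise. Section 3 gives the procedures and Section 4 the theorems. Section 5 compares the constants, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Many efficient firms with unknown noise

### 2.1 Production function

Log output follows

$$
y_{it}=\alpha+x_{it}'\beta-u_i+v_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{2.1}
$$

The inputs have fixed dimension. We condition on the inputs and the inefficiencies, so both are nonrandom. The $v_{it}$ are i.i.d. with an unknown mean-zero law $F$. Write $S=\{i:u_i=0\}$, $n=NT$ and $L=\log N$.

**Sparsity Assumption** For a fixed $\delta\in(0,1)$, $|S|\ge\delta N$. Every $i\notin S$ has $u_i\ge\eta>0$, where $\eta$ may depend on $N$.

Let $\mathcal P_N$ contain all models (2.1) that satisfy this assumption and have $Ev_{it}^2\le\bar\sigma^2$. The minimax selection error is

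$$
\mathcal R_N=\inf_{\hat S}\sup_{P\in\mathcal P_N}P(\hat S\ne S).
$$

The infimum is over all rules, including randomized ones.

### 2.2 Least favorable noise and its score

For $\lambda>0$ and $d>0$, define

$$
\mu(\lambda)=\sup_{\sum a_k^2=1}\sum_{k\in\mathbb Z}\left(a_ka_{k+1}-\lambda k^2a_k^2\right),\qquad
\rho(d)=\min_{\lambda>0}\left\{\mu(\lambda)+\frac{\lambda}{d^2}\right\}. \tag{2.2}
$$

In terms of $\Phi(\theta)=\sum a_ke^{ik\theta}$, the number $\mu(\lambda)$ is the largest periodic eigenvalue of $\Phi\mapsto\lambda\Phi''+\Phi\cos\theta$. Hence $\mu(\lambda)=-\lambda\mathsf a_0(2/\lambda)/4$, and (2.2) agrees with (1.1). Put $\mathcal E=\mathcal E(d)=-\log\rho(d)$.

Given $d$, let $\lambda$ attain the minimum, let $\mu=\mu(\lambda)$, and let $(a_k)$ attain the supremum. The least favorable noise will be

$$
P(v=k\eta)=a_k^2,\qquad k\in\mathbb Z. \tag{2.3}
$$

Its likelihood ratio is defined only on a lattice. To handle all noise laws and all $u_i\ge\eta$, we need a monotone extension to the real line. Set $V(x)=2\mu+2\lambda x^2$ and

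$$
W(x)=V(x)-\cfrac1{V(x+1)-\cfrac1{V(x+2)-\cdots}},\qquad
\psi(x)=\operatorname{sign}(x)\log W\!\left(|x|+\tfrac12\right). \tag{2.4}
$$

**Remark 2.1** Shamai and Verdú (1992) showed that mixtures of lattice laws are least favorable for several criteria in binary communication under a noise power constraint. The Mathieu solution of (2.2) is known from uncertainty inequalities (Opatrný, 1995; Parhizkar, Barbotin and Vetterli, 2015). Bounding both errors of a test through exponential moments of one score is also a known device; see Goldenshluger, Juditsky and Nemirovski (2015). Our additions are the monotone score (2.4), its calibration to an unknown common law, and the exact selection condition.

## 3 Computation

Let $\tilde\beta$ be the within estimator and put $\tilde y_{it}=y_{it}-x_{it}'\tilde\beta$.

### 3.1 Selection algorithm

If $\rho(d)^T<N^{-2}$, first lower $\eta$ until equality holds. This only enlarges $\mathcal P_N$. Put $\varepsilon=L^{-2}$ and rescale output so that $\eta=1+4\varepsilon$, which leaves $d$ unchanged. Let $\psi_L$ be $\psi$ clipped at $\pm\log L$.

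1. Form $k=\lfloor T/\ell\rfloor$ disjoint blocks of $\ell=\lceil400\bar\sigma^2\rceil$ periods. For each firm, take the median of the block averages of $\tilde y_{it}$. Applied to a group of firms, the *median rule* keeps those whose median is within $1/2$ of the largest in the group.

2. Draw $\lceil L^6\rceil$ distinct firms at random and apply the median rule to them. Call the retained set $R$. Let $\tilde\alpha$ be the average of $\tilde y_{it}$ over $R$, and put $r_{it}=\tilde y_{it}-\tilde\alpha$.

3. Among the blocks of the firms in $R$, let $\hat\kappa$ be the fraction whose average of $r_{it}$ exceeds $1/6$ in absolute value. If $\hat\kappa\le\kappa_0:=N^{-4/k}/8$, apply the median rule to all firms and report the result.

4. Otherwise, let $\hat A$ be the average of $\exp\{-\psi_L(r_{it}+1/2)\}$ over $R$, and report
$$
\hat S=\Big\{i:\ \sum_t\psi_L(r_{it}+\eta/2)\ge T\log(\rho/\hat A)\Big\}.
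$$

The firms in $R$ serve as a sample from the noise law, and $\hat A$ adjusts the cut-off to that law. Step 3 handles laws whose variance is small or comes from very rare shocks.

### 3.2 Estimation algorithm

Return to the original units. Fix compactly supported $C^2$ functions $\phi_1,\phi_2,\dots$ with $|\phi_j|,|\phi_j'|,|\phi_j''|\le1$. Require their span to be dense in $C_c^1(\mathbb R)$ for the norm $\|g\|_\infty+\|g'\|_\infty$. Rescaled cubic B-splines on all dyadic grids are an example. Let $K=\lceil\log T\rceil$ and $g_w=\sum_{j\le K}w_j\phi_j$.

1. For each firm, solve $\sum_t\arctan(\tilde y_{it}-m_i)=0$. Put $e_{it}=\tilde y_{it}-m_i$, and let $\tilde e_{it}$ be the ordinary within residual.

2. With sample moments taken over all $n$ observations, let $\hat w$ minimize the quadratic
$$
\widehat{\operatorname{Var}}\{\tilde e+g_w(e)\}+K\{\hat Eg_w'(e)\}^2+\|w\|^2/K. \tag{3.1}
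$$

3. Form $y_{it}^*=y_{it}+g_{\hat w}(e_{it})-\hat Eg_{\hat w}(e)$.

4. Fit (2.1) to $y^*_{it}$ by least squares, imposing only $u_i=0$ for $i\in\hat S$. Denote the estimates by $\hat\alpha,\hat\beta,\hat u_i$.

### 3.3 Tuning parameters

The selection rule uses $\bar\sigma$ and $\eta$, but not $\delta$. If $\eta$ is unknown and $\log N=O(T)$, one may solve $\rho(d)^T=1/N$ for $d$. Theorem 1 then gives consistency for every gap of at least $d\bar\sigma$. Given $\hat S$, the estimator uses no information about $F$. The numerical constants in both procedures are chosen to simplify the proofs and are not tuned for small samples.

## 4 Asymptotic Theory

Limits are taken as $N\to\infty$, with $T\ge2$ depending on $N$.

**Assumption 4.1** The $x_{it}$ are uniformly bounded. The smallest eigenvalue of $n^{-1}\sum_{i,t}(x_{it}-\bar x_i)(x_{it}-\bar x_i)'$ is bounded away from zero.

**Assumption 4.2** $d=\eta/\bar\sigma\le\bar d$ for a fixed $\bar d<\infty$.

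This allows both a fixed gap and a gap that tends to zero. The first lemma shows that (2.3) is an admissible noise law.

**Lemma 4.1** The minimum in (2.2) is attained. The corresponding sequence is positive and even, with $\sum k^2a_k^2=d^{-2}$ and $\sum a_ka_{k+1}=\rho(d)$. The function $\rho$ is continuous, and

$$
e^{-d^2/8}\le\rho(d)<\rho_0(d):=(1+d^2/4)^{-1/2}.
$$

Under Assumption 4.2, $\mathcal E\asymp d^2$ and $\lambda\asymp d^4$.

The next lemma shows that one score works for every admissible law.

**Lemma 4.2** The function $\psi$ is well defined, odd and nondecreasing. For every real $x$,

$$
e^{-\psi(x+1/2)}+e^{\psi(x-1/2)}\le2\mu+2\lambda x^2. \tag{4.1}
$$

Under Assumption 4.2, for each $H$ there are $c,C>0$ such that, whenever $|x|,|x'|\le H/d^2$,

$$
|\psi(x)|\le C(d+d^2|x|),\qquad|\psi(x)-\psi(x')|\ge cd^2|x-x'|. \tag{4.2}
$$

At $x=v/\eta$, the right side of (4.1) has expectation at most $2\rho$. The product of the two exponential moments on the left is therefore at most $\rho^2$. Either moment alone may exceed $\rho$, which is why the cut-off is estimated.

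**Theorem 1 (Selection Boundary)** Let Assumptions 4.1 and 4.2 hold, and put $\Gamma_N=N\rho(d)^T/\sqrt{\log N}$.

1. If $\Gamma_N\to0$, the rule of Section 3.1 satisfies $\sup_{\mathcal P_N}P(\hat S\ne S)\to0$.
2. If $\Gamma_N\not\to0$, then $\mathcal R_N\not\to0$. If $\Gamma_N\to\infty$, then $\mathcal R_N\to1$. Both statements hold even when $\alpha$, $\beta$ and $F$ are known.

For fixed $d$, uniformly consistent selection is thus possible exactly when

$$
T-\frac{\log N-\frac12\log\log N}{\mathcal E(d)}\to\infty.
$$

For $d\to0$, the critical value of $T\eta^2$ is $(8+o(1))\bar\sigma^2\log N$. Two familiar classes of rules need more.

**Proposition 4.1** Let Assumption 4.2 hold and let $\alpha,\beta$ be known.

1. Suppose a rule reports a top segment of the ranking by $\bar y_i-\bar x_i'\beta$, with any data-dependent cut-off. It is uniformly consistent over $\mathcal P_N$ only if $Td^2/N\to\infty$.
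2. Suppose a nonrandomized rule classifies each firm from that firm's observations alone. It is uniformly consistent over $\mathcal P_N$ only if $N\rho_0(d)^T/\sqrt{\log N}\to0$.

The first class contains Jung's adaptive LASSO for every choice of tuning parameters, because its penalty weights are monotone in the firm effects.

For estimation we fix the noise law.

**Assumption 4.3** $F$ is fixed with variance $\sigma^2\in(0,\infty)$, $T\to\infty$, and $|S|/N\to\delta_0\in(0,1)$. The matrix in Assumption 4.1 converges to $\Sigma_W$. The mean and covariance matrix of $\{\bar x_i:i\in S\}$ converge to $\xi$ and $\Sigma_B$.

Put $\Sigma=\Sigma_W+\delta_0\Sigma_B$, and define

$$
I=\sup\{(Eg'(v))^2/Eg(v)^2:\ g\in C_c^1,\ Eg(v)^2>0\}.
$$

This is finite exactly when $F$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and it then equals that integral (Huber and Ronchetti, 2009, Theorem 4.2). In that case let $h=-f'/(If)$. Otherwise set $h=0$ and $1/I=0$. Always $1/I\le\sigma^2$, with equality only for normal noise.

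**Lemma 4.3** Let Assumptions 4.1 and 4.3 hold. For nonrandom weights $\omega_{it}$ with average $\bar\omega$ and $T\sum_i\max_t\omega_{it}^2=O(1)$,

$$
\sum_{i,t}\omega_{it}(y^*_{it}-Ey_{it})=\sum_{i,t}\{\bar\omega v_{it}+(\omega_{it}-\bar\omega)h(v_{it})\}+o_p(1).
$$

Contrasts in the adjusted output therefore behave as if the noise variance were $1/I$. No condition on $N/T$ is needed, because the bias from estimating the firm locations is the same for every observation and cancels in contrasts.

**Theorem 2 (Efficiency Bounds)** Let Assumptions 4.1 and 4.3 hold.

1. If $P(\hat S=S)\to1$, then for $j\notin S$,
$$
\begin{aligned}
\sqrt{NT}(\hat\beta-\beta)&\to_dN\big(0,\ \Sigma^{-1}/I\big),\\
\sqrt{NT}(\hat\alpha-\alpha)&\to_dN\Big(0,\ \sigma^2+\frac{1-\delta_0}{\delta_0I}+\frac{\xi'\Sigma^{-1}\xi}{I}\Big),\\
\sqrt T(\hat u_j-u_j)&\to_dN(0,\ 1/I).
\end{aligned}
$$
A zero variance means convergence in probability to zero.

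2. Suppose $\sqrt T\eta\to\infty$. Let $\vartheta$ be $\sqrt{NT}a'\beta$ for a fixed vector $a$, or $\sqrt{NT}\alpha$, or $\sqrt Tu_j$. Let $\Omega$ be the corresponding variance in part 1. For every $\Omega'<\Omega$ there are local alternatives $P_{N,\tau}$ of the form (2.1), passing through the true model at $\tau=0$ and having the same efficient set, such that every estimator satisfies
$$
\lim_{b\to\infty}\liminf_{N\to\infty}\sup_{|\tau|\le b}E_\tau\min\{(\hat\vartheta-\vartheta_\tau)^2,b\}\ge\Omega'.
$$
This includes estimators that know $S$.

On the same scales, the variances in Jung's theorem are $\sigma^2\Sigma_W^{-1}$, $\sigma^2(\delta_0^{-1}+\xi'\Sigma_W^{-1}\xi)$ and $\sigma^2$. All three can be strictly reduced for every non-normal $F$. Under normal noise the only gain comes from $\Sigma_B$, the input variation between efficient firms that the within transformation discards.

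## 5 Numerical comparison

Table 1 reports the leading constant in the number of periods needed for selection. The middle column evaluates (1.1) at the tabulated values $\mathsf a_0(20)\approx-31.3134$, $\mathsf a_0(2)\approx-1.5140$ and $\mathsf a_0(1)\approx-0.4551$.

**Table 1: Critical value of $T/\log N$**

| $d$ | Known normal noise | Unknown noise, best rule | Unknown noise, firm-by-firm rules |
|---|---|---|---|
| 1 | 8 | at most 8.03 | at least 8.96 |
| 2 | 2 | at most 2.16 | at least 2.88 |
| 4 | 0.5 | at most 0.96 | at least 1.24 |

At $d=2$, replacing normality by a variance bound costs less than 8% in periods when the firms are pooled. It costs at least 44% when they are treated separately.

For the frontier, take $\delta_0=0.3$ and $\xi=0$, as in Jung's simulation design. The LASSO variance is then $3.33\sigma^2$. The bound is $2.17\sigma^2$ for Laplace noise and $\sigma^2$ for uniform noise.

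## 6 Conclusion

With i.i.d. noise of finite variance and a fixed share of efficient firms, both parts of the oracle property have exact limits. The worst noise for estimation is normal. The worst noise for selection is the lattice law (2.3). Reaching either limit uses the fact that the firms share one noise distribution.

We have not treated serially dependent or firm-specific noise. Nor do we claim that consistent selection is necessary for efficient estimation of the frontier. It would also be useful to find versions of the two procedures that perform well in small panels.

## A Proofs of the lemmas and the theorems

Constants $c,C>0$ may change from line to line. Until the proof of Lemma 4.3 they do not depend on $F$ or on $d\le\bar d$.

### Proof of Lemma 4.1

Fix any $\lambda>0$. The Jacobi operator in (2.2) has compact resolvent and positive off-diagonal entries. Its top eigenvalue is therefore simple, with a positive eigenvector, which is even by uniqueness. Put $r=\sum a_ka_{k+1}$ and $s=\sum k^2a_k^2$. Simplicity implies that $s=-\mu'(\lambda)$ is continuous in $\lambda$.

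Let $\langle\cdot\rangle$ denote the average over $[0,2\pi]$. The function $\Phi$ is real, and
$$
r=\langle\Phi^2\cos\theta\rangle=-2\langle\Phi\Phi'\sin\theta\rangle.
$$
By Cauchy–Schwarz and $\langle\Phi^2\cos^2\theta\rangle>r^2$,

$$
r^2<4s(1-r^2). \tag{A.1}
$$

As $\lambda\to0$ we have $r\ge\mu\to1$, so $s\to\infty$. As $\lambda\to\infty$, the inequalities $0\le\mu\le1-\lambda s$ give $s\to0$. Hence $s=d^{-2}$ for some $\lambda$. Since $\mu$ is convex, this equation characterizes the minimizers in (2.2), and at such a point $\rho=r$. Inequality (A.1) gives $\rho<\rho_0$. Also, $\rho$ is concave in $d^{-2}$ and hence continuous.

We next show that no shifted lattice does better. For real $x$ and a finitely supported real sequence $b$, we claim

$$
\mathcal Q_x(b):=\sum_kV(x+k)b_k^2-2\sum_kb_kb_{k+1}\ge0. \tag{A.2}
$$

Let $\Psi=\sum b_ke^{ik\theta}$. Its modulus is periodic and Lipschitz, and $\big||\Psi|'\big|\le|(e^{ix\theta}\Psi)'|$ almost everywhere. This is the diamagnetic inequality. It gives
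$$
\sum b_kb_{k+1}-\lambda\sum(x+k)^2b_k^2\le\langle|\Psi|^2\cos\theta\rangle-\lambda\langle(|\Psi|')^2\rangle\le\mu\sum b_k^2,
$$
which is (A.2). By truncation, (A.2) also holds for rapidly decreasing $b$.

Let $b_k$ be the square root of the $N(0,s')$ density at $x+k$, and integrate (A.2) over $x\in[0,1]$. Then
$$
\mu+\lambda s'\ge e^{-1/(8s')}\quad\text{for every }s'>0.
$$
The choice $s'=d^{-2}$ gives $\rho\ge e^{-d^2/8}$. The two bounds on $\rho$ imply $\mathcal E\asymp d^2$ and $1-\rho\ge c_0d^2$ for some $c_0>0$. The choice $s'=1/(2d^2)$ gives $\lambda\le d^4/2$. The choice $s'=1/(4c_0d^2)$ gives $\lambda\ge2c_0^2d^4$. ∎

### Proof of Lemma 4.2

Let $W_j(x)$ be the infimum of $\mathcal Q_x(b)$ over sequences supported on $\{0,\dots,j\}$ with $b_0=1$. Then $W_0=V$. Minimizing first with $b_1=t$ fixed gives
$$
W_{j+1}(x)=V(x)+\inf_t\{t^2W_j(x+1)-2t\}.
$$
The left side is nonnegative by (A.2). Hence $W_j(x+1)\ge1/V(x)>0$ and $W_{j+1}(x)=V(x)-1/W_j(x+1)$. The $W_j$ are thus the convergents of (2.4). They decrease to a positive limit that satisfies

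$$
W(x)+1/W(x+1)=V(x). \tag{A.3}
$$

The variational description shows that $W$ is nondecreasing on $[0,\infty)$. Minimizing (A.2) over two-sided sequences with $b_0=1$ gives

$$
1/W(1+x)+1/W(1-x)\le V(x). \tag{A.4}
$$

At $x=1/2$, (A.3) and (A.4) imply $W(1/2)\ge1$. Therefore $\psi$ is nondecreasing.

Both sides of (4.1) are even. For $x>1/2$ the inequality is (A.3), and for $0\le x<1/2$ it is (A.4). At $x=1/2$ it follows from (A.3) and $W(1/2)\ge1$.

For (4.2), take $x\ge1/2$ and put $z=z(x)=\sqrt\lambda\,x+\lambda^{1/4}$. This is bounded on the range under consideration. Let $j=\lceil1/z\rceil$, so that $jz\le C$ and $\sqrt\lambda\,j\le Cz$. Use the trial sequence $b_k=(1-k/j)_+$ for $k\ge0$. Since $\mu\le1$,
$$
W(x)\le1+1/j+2\lambda j(x+j)^2\le1+Cz.
$$
As $\lambda\asymp d^4$, this proves the first bound.

The same estimate at $x+j$ gives $W(x+j)^{2j}\le C$. For $1/2\le x'<x$, (A.3) yields
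$$
W(x)-W(x')=V(x)-V(x')+\frac{W(x+1)-W(x'+1)}{W(x+1)W(x'+1)}.
$$
Iterating and dropping a nonnegative remainder,
$$
W(x)-W(x')\ge c\sum_{k=0}^j\{V(x+k)-V(x'+k)\}\ge c\lambda j(x+j)(x-x').
$$
Either $\sqrt\lambda\,x\ge z/2$ or $\lambda^{1/4}\ge z/2$. In both cases $\lambda j(x+j)\ge\sqrt\lambda/4$. Since $1\le W\le C$ on this range, $\log W$ increases at rate at least $cd^2$. Oddness and $W(1/2)\ge1$ extend the bound for $\psi$ across zero. ∎

### Proof of Theorem 1, part 1

Use the units of Section 3.1. After the initial adjustment of $\eta$, we still have $\Gamma_N\to0$, and eventually $L/2\le T\mathcal E\le2L$. Consequently
$$
Td^2\asymp L,\qquad\bar\sigma^2\asymp\ell\asymp d^{-2},\qquad k\asymp L,\qquad\kappa_0\ge c.
$$
"With high probability" means with probability tending to one uniformly over $\mathcal P_N$.

*Step 1: the reference firms.* Assumption 4.1 gives $\max_{i,t}|x_{it}'(\tilde\beta-\beta)|=O_p((NL)^{-1/2})$ uniformly.

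Let $\kappa(s)$ be the probability that the average of $\ell$ noise terms exceeds $s$ in absolute value. Chebyshev's inequality gives $\kappa(1/5)\le1/16$. The median of a firm's $k$ noise averages can exceed $1/5$ in absolute value only if at least $k/2$ of them do. This has probability at most

$$
\{4\kappa(1/5)\}^{k/2}\le2^{-k}\le N^{-c}. \tag{A.5}
$$

The median rule is correct on any group that contains an efficient firm and whose medians all differ from $\alpha-u_i$ by less than $1/4$. Hence, with high probability, $R$ equals the set $R_0$ of efficient firms drawn, and $|R_0|\ge\delta L^6/2$.

The set $R_0$ is independent of the noise. Given $R_0$ of this size, its average noise has variance $O(L^{-7})$. So, with high probability,

$$
\max_{i,t}|r_{it}-(v_{it}-u_i)|\le\varepsilon. \tag{A.6}
$$

*Step 2: the choice of branch.* By (A.6) and Chebyshev's inequality,
$$
\kappa(1/5)-o_p(1)\le\hat\kappa\le\kappa(1/8)+o_p(1).
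$$
With high probability, then, the algorithm stops at its third step only if $\kappa(1/5)\le2\kappa_0$. For such laws the first expression in (A.5) is at most $N^{-2}$, so the median rule classifies all firms correctly with high probability. Likewise, with high probability the fourth step is reached only if

$$
\kappa(1/8)\ge\kappa_0/2. \tag{A.7}
$$

It remains to show that the fourth step succeeds under (A.7).

*Step 3: the cut-off.* For large $N$, replacing $\psi$ by $\psi_L$ increases the left side of (4.1) by at most $1/L$, and only where $W(|x|+1)>L$. Since $W\le V$ and $\lambda$ is bounded, such points have $|x|\ge1$ and $\lambda x^2\ge L/16$. The increase is therefore at most $16\varepsilon\lambda x^2$.

Define
$$
A(s)=Ee^{-\psi_L(v+s+1/2)},\qquad B(s)=Ee^{\psi_L(v+s-1/2)}.
$$
For $s=\pm\varepsilon$, using $\bar\sigma=(1+4\varepsilon)/d$,

$$
A(s)+B(s)\le2\mu+2\lambda(1+8\varepsilon)(\bar\sigma^2+\varepsilon^2)\le2\rho+C\varepsilon d^2. \tag{A.8}
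$$

Since $T\varepsilon d^2\to0$ and $\rho\ge c$, eventually $\{A(-\varepsilon)B(-\varepsilon)\}^T\le e\rho^{2T}$.

For all $x$ we have $|e^{-\psi_L(x)}-1|\le CL(d+d^2|x|)$. This follows from (4.2) if $|x|\le d^{-2}$, and from clipping otherwise. Thus the variables defining $A(\pm\varepsilon)$ have variance at most $CL^2d^2$ and mean at least $1/L$. Their averages over $R_0$ have relative error
$$
O_p\big(L^2d/\sqrt{L^6T}\big)=o_p(1/T).
$$
By monotonicity and (A.6), with high probability

$$
A(\varepsilon)e^{-1/T}\le\hat A\le A(-\varepsilon)e^{1/T}. \tag{A.9}
$$

Now put
$$
Z_{it}=\begin{cases}-\psi_L(v_{it}+\tfrac12+\varepsilon)-\log A(\varepsilon),&i\in S,\\[2pt]
\psi_L(v_{it}-\tfrac12-\varepsilon)-\log B(-\varepsilon),&i\notin S.\end{cases}
$$
In both cases $Ee^{Z_{it}}=1$. By (A.6), the argument $r_{it}+\eta/2$ is at least $v_{it}+\frac12+\varepsilon$ for an efficient firm. It is at most $v_{it}-\frac12-\varepsilon$ for an inefficient firm. On the events (A.6) and (A.9), misclassification of firm $i$ therefore implies

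$$
\sum_tZ_{it}\ge T\mathcal E-2. \tag{A.10}
$$

This event involves only the noise of firm $i$ and a nonrandom threshold.

*Step 4: the factor $L^{-1/2}$.* Fix $i$. Under $\tilde P$, let its noise terms be i.i.d. with law $e^Z\,dF$. Change measure and split the range in (A.10) into unit intervals. This gives

$$
P\Big(\sum_tZ_{it}\ge T\mathcal E-2\Big)\le C\rho^T\sup_a\tilde P\Big(\sum_tZ_{it}\in[a,a+1]\Big). \tag{A.11}
$$

Esseen's (1968) concentration inequality states that, for any i.i.d. real variables, the last supremum is at most $C[T\tilde E\min\{(Z-Z')^2,1\}]^{-1/2}$. Here $Z'$ is an independent copy of $Z$ and $C$ is absolute.

To bound this expectation from below, let $\nu_j=E[v^j;|v|\le H\bar\sigma^2]$ with $H\ge16$. Then $\nu_0\ge1-(H\bar\sigma)^{-2}$ and $|\nu_1|\le1/H$. Truncation, Chebyshev's inequality and (A.7) give
$$
\frac{\kappa_0}2\le\frac{\ell}{H^2\bar\sigma^2}+\frac{256\nu_2}{\ell}.
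$$
For all sufficiently large constants $H$, it follows that $\nu_2\ge\kappa_0\ell/1024$. Fix $H$ so large that also $\nu_0\nu_2-\nu_1^2\ge c\bar\sigma^2$.

On $\{|v|\le H\bar\sigma^2\}$ the score is bounded by (4.2), and so is unclipped for large $N$. By (A.8), $e^Z\ge c$ on this set. The second bound in (4.2) now gives
$$
\tilde E\min\{(Z-Z')^2,1\}\ge cd^4(\nu_0\nu_2-\nu_1^2)\ge cd^2.
$$
Hence (A.11) is at most $C\rho^T/\sqrt L$. Summing over firms bounds the selection error by $C\Gamma_N+o(1)$. ∎

### Proof of Theorem 1, part 2

We begin with a testing bound. Let $P,Q$ be positive probability mass functions with affinity $\varrho=\sum\sqrt{PQ}\ge c$. Suppose that $\Lambda=\frac12\log(Q/P)$ is symmetrically distributed under $P_*=\sqrt{PQ}/\varrho$. We claim that the two error probabilities of any test based on $T$ observations sum to at least

$$
\sum\min(P^{\otimes T},Q^{\otimes T})\ge\frac{c\,\varrho^T}{\sqrt{1+T\log(1/\varrho)}}. \tag{A.12}
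$$

An extra observation cannot increase the left side, so we may take $T$ even. If $\varphi$ is the characteristic function of $\Lambda$ under $P_*$, the left side equals
$$
\varrho^TE_*e^{-|\Lambda_1+\dots+\Lambda_T|}=\frac{\varrho^T}{\pi}\int\frac{\varphi(t)^T}{1+t^2}\,dt.
$$
The integrand is nonnegative. Moreover,
$$
E_*\Lambda^2\le2E_*(\cosh\Lambda-1)=2(1/\varrho-1)\le C\log(1/\varrho).
$$
Thus $\varphi(t)^T\ge1/2$ for $|t|\le c\{1+T\log(1/\varrho)\}^{-1/2}$, which proves (A.12).

Take the noise (2.3), which has mean zero and variance $\bar\sigma^2$. Make $\lceil\delta N\rceil$ firms efficient. Give the other $N'$ firms independent inefficiencies, equal to $0$ or $\eta$ with equal probability.

In units of $\eta$, the two laws of $y_{it}-\alpha-x_{it}'\beta$ are $P(k)=a_k^2$ and $Q(k)=a_{k+1}^2$. Their affinity is $\rho$. The reflection $k\mapsto-1-k$ exchanges them, so (A.12) applies. The posterior factorizes over firms, and therefore
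$$
\mathcal R_N\ge1-\exp\{-cN'\rho^T/\sqrt{1+T\mathcal E}\}.
$$
Along any subsequence on which $\Gamma_N$ is bounded away from zero, $T\mathcal E\le L+O(1)$. On it, $\mathcal R_N\ge1-e^{-c\Gamma_N}$ for large $N$. Both claims follow. ∎

### Proof of Proposition 4.1

For part 1, let $v=2T\eta(D-p_N)$, where $D$ is Bernoulli with
$$
p_N=\min\{(4T^2d^2)^{-1},(NT)^{-1}\}.
$$
This law is admissible. Let $N'=N-\lceil\delta N\rceil$ firms have $u_i=\eta$. A given efficient firm has no period with $D=1$ with probability at least $1-1/N$. Some inefficient firm has such a period with probability at least $1-e^{-N'Tp_N}$. When both events occur, that inefficient firm strictly outranks the efficient one, and no top segment equals $S$. Consistency thus requires $NTp_N\to0$, that is, $Td^2/N\to\infty$.

For part 2, put $x_0=(\bar\sigma^2+\eta^2/4)^{1/2}$. Let $P$ assign masses $\frac12(1\pm\eta/(2x_0))$ to the points $-\eta/2\pm x_0$, and let $Q$ exchange these masses. This is the extremal pair of Nishiyama (2020). The means are $0$ and $-\eta$, both variances are $\bar\sigma^2$, and the affinity is $\rho_0(d)$.

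Thus $P$ describes an efficient firm under one admissible noise law, and $Q$ describes an inefficient firm under another. Compare the model in which all firms are efficient under the first law with the model in which $N'$ firms have $u_i=\eta$ under the second. By (A.12), in one of these models the error probabilities of those $N'$ firms sum to at least
$$
s_N=cN'\rho_0^T/\sqrt{1+T\log(1/\rho_0)}.
$$
The decisions are independent, so some firm is misclassified with probability at least $1-e^{-s_N}$. The conclusion follows as in the preceding proof. ∎

### Proof of Lemma 4.3

Constants may now depend on $F$. Let $\zeta$ solve $E\arctan(v-\zeta)=0$, and put $\epsilon_{it}=v_{it}-\zeta$.

*Step 1: the residuals.* The arctangent location estimate is symmetric in its observations, monotone and translation equivariant. It is therefore 1-Lipschitz in the supremum norm. Let $\Delta_i$ be its value at $(\epsilon_{i1},\dots,\epsilon_{iT})$, and let $U=\sqrt n\|\tilde\beta-\beta\|=O_p(1)$. Then
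$$
e_{it}=\epsilon_{it}-\Delta_i-\pi_{it},\qquad\pi_{it}=x_{it}'(\tilde\beta-\beta)+\pi_i,\qquad|\pi_i|\le CU/\sqrt n.
$$
The function $m\mapsto E\arctan(v-m)$ has a continuous negative derivative. Hoeffding's inequality therefore gives $P(|\Delta_i|>s)\le2e^{-cTs^2}$ for $0<s\le1$. If $\Delta_i^\circ$ is $\Delta_i$ clipped at $\pm1$, then $\|\Delta_i^\circ\|_4\le CT^{-1/2}$.

*Step 2: a fixed function.* Put $\omega^\circ_{it}=\omega_{it}-\bar\omega$ and $\omega_i=\max_t|\omega^\circ_{it}|$. Then
$$
\sum_{i,t}\omega^\circ_{it}=0,\qquad T\sum_i\omega_i^2\le C,\qquad T\sum_i\omega_i\le C\sqrt n.
$$
Let $g$ be nonrandom with $|g|,|g'|,|g''|\le M$, and put $\gamma=Eg'(\epsilon)$. We claim that there is a random variable $Y_g\ge0$ with

$$
\Big|\sum_{i,t}\omega^\circ_{it}\{g(e_{it})-g(\epsilon_{it})\}\Big|\le(1+U)^2Y_g,\qquad EY_g\le C(|\gamma|+MT^{-1/2}). \tag{A.13}
$$

The vector $G_i=\sum_t\omega^\circ_{it}g'(\epsilon_{it})(1,x_{it}')'$ is a sum of independent bounded terms. Its $L^4$ norm is at most $C\omega_i(T|\gamma|+M\sqrt T)$.

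Let $D_i=\sum_t\omega^\circ_{it}\{g(\epsilon_{it}-\Delta_i)-g(\epsilon_{it})\}$. Taylor's formula for $|\Delta_i|\le1$, and boundedness otherwise, give
$$
|D_i|\le|\Delta_i^\circ|\,\|G_i\|+3MT\omega_i(\Delta_i^\circ)^2.
$$
Thus $\|D_i\|_2\le C\omega_i(\sqrt T|\gamma|+M)$.

By exchangeability, $E\{g(\epsilon_{it}-\Delta_i)-g(\epsilon_{it})\}$ does not depend on $(i,t)$. Hence $\sum_iED_i=0$ exactly. Independence across firms gives
$$
\Big\|\sum_iD_i\Big\|_2\le C(|\gamma|+MT^{-1/2}).
$$

Next,
$$
|g(e_{it})-g(\epsilon_{it}-\Delta_i)+g'(\epsilon_{it})\pi_{it}|\le M\pi_{it}^2+2M|\pi_{it}\Delta_i^\circ|.
$$
The remaining part of the sum in (A.13) is therefore at most
$$
\frac{CU}{\sqrt n}\sum_i\big(\|G_i\|+MT\omega_i|\Delta_i^\circ|\big)+\frac{CMU^2}{\sqrt n}.
$$
The moment bounds above complete the proof of (A.13).

*Step 3: the population criterion.* Let $w_K$ minimize
$$
Q_K(w)=\operatorname{Var}\{v+g_w(\epsilon)\}+K\{Eg_w'(\epsilon)\}^2+\|w\|^2/K.
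$$
Write $g_K=g_{w_K}$ and $\gamma_K=Eg_K'(\epsilon)$. Comparison with $w=0$ gives $\|w_K\|_1\le K\sigma$ and $|\gamma_K|\le\sigma/\sqrt K$.

By the definition of $I$ and density of the span, there is a function $\phi$ in the span with $E\phi'(\epsilon)=1$ and $E\phi(\epsilon)^2$ arbitrarily close to $1/I$. By smoothly truncating $x\mapsto x+\zeta$, we also find $\chi$ in the span with $E\{v-\chi(\epsilon)\}^2$ and $|E\chi'(\epsilon)-1|$ arbitrarily small.

The fixed function $g=\{E\chi'(\epsilon)\}\phi-\chi$ has $Eg'(\epsilon)=0$, and $v+g(\epsilon)$ is arbitrarily close to $\phi(\epsilon)$ in $L^2$. Hence $\limsup_KQ_K(w_K)\le1/I$.

If $I<\infty$, integration by parts gives $Eh=0$, $Eh^2=1/I$ and $E[\{v+g_K(\epsilon)\}h(v)]=(1+\gamma_K)/I$. These identities are trivial if $I=\infty$. In both cases

$$
\operatorname{Var}\{v+g_K(\epsilon)-h(v)\}\le Q_K(w_K)-(1+2\gamma_K)/I, \tag{A.14}
$$

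so the variance on the left tends to zero.

*Step 4: the estimated function.* The sample root mean squares of $\min\{|e_{it}-\epsilon_{it}|,2\}$ and of $\tilde e_{it}-v_{it}$ are $O_p(T^{-1/2})$. The sample averages of $\phi_j(\epsilon)$, $\phi_j'(\epsilon)$, $\phi_j(\epsilon)\phi_l(\epsilon)$ and $v\phi_j(\epsilon)$ each have variance at most $C/n$.

By Cauchy–Schwarz, the linear and quadratic coefficients of (3.1) therefore differ from those of $Q_K$ by $O_p(K^CT^{-1/2})$ in norm. Both quadratic forms have smallest eigenvalue at least $1/K$. Thus $\|\hat w-w_K\|=O_p(K^CT^{-1/2})$.

Apply (A.13) to each $\phi_j$, and note that $\sum\omega^\circ_{it}\phi_j(\epsilon_{it})$ has mean zero and bounded variance. This gives
$$
\sum_{j\le K}\Big|\sum_{i,t}\omega^\circ_{it}\phi_j(e_{it})\Big|=O_p(K).
$$
Since $K=\lceil\log T\rceil$, we may replace $g_{\hat w}$ by $g_K$ at a cost of $o_p(1)$ in the identity
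$$
\sum\omega_{it}(y_{it}^*-Ey_{it})=\bar\omega\sum v_{it}+\sum\omega^\circ_{it}\{v_{it}+g_{\hat w}(e_{it})\}.
$$
By (A.13) with $M=K\sigma$, we may then replace $e_{it}$ by $\epsilon_{it}$. Finally, (A.14) and $\sum\omega^\circ_{it}=0$ allow us to replace $v_{it}+g_K(\epsilon_{it})$ by $h(v_{it})$. ∎

### Proof of Theorem 2

*Part 1.* We may set $\hat S=S$. Let $\bar x_S$ and $\bar y_S^*$ be averages over the efficient firms. Put $z_{it}=x_{it}-\bar x_S$ for $i\in S$, and $z_{it}=x_{it}-\bar x_i$ otherwise. Then $n^{-1}\sum z_{it}z_{it}'\to\Sigma$, and
$$
\hat\beta=\Big(\sum z_{it}z_{it}'\Big)^{-1}\sum z_{it}y^*_{it},\qquad
\hat\alpha=\bar y^*_S-\bar x_S'\hat\beta,\qquad
\hat u_j=\hat\alpha+\bar x_j'\hat\beta-\bar y_j^*.
$$
Each scaled parameter has the form $\vartheta=\sum\omega_{it}Ey_{it}$, with estimate $\sum\omega_{it}y^*_{it}$. The weights lie in the column space of the restricted regression.

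For $\alpha$ and $\beta$ the weights are uniformly $O(n^{-1/2})$. For $u_j$ they equal $-T^{-1/2}1\{i=j\}+O(\sqrt T/n)$. Lemma 4.3 applies in each case. Since the $z_{it}$ sum to zero both over $S$ and over its complement, we have:

| $\vartheta$ | $n\bar\omega^2$ | $\lim\sum\omega_{it}^2$ |
|---|---|---|
| $\sqrt n\,a'\beta$ | $0$ | $a'\Sigma^{-1}a$ |
| $\sqrt n\,\alpha$ | $1$ | $\delta_0^{-1}+\xi'\Sigma^{-1}\xi$ |
| $\sqrt T\,u_j$ | $0$ | $1$ |

The sum on the right side of Lemma 4.3 has variance

$$
n\bar\omega^2\sigma^2+I^{-1}\sum(\omega_{it}-\bar\omega)^2, \tag{A.15}
$$

because the cross terms cancel. By the table, (A.15) converges to the stated variance. As $\max|\omega_{it}|\to0$, the Lindeberg theorem and the Cramér–Wold device prove part 1.

*Part 2.* There is nothing to prove if $\Omega=0$. Otherwise take a bounded function $\chi$ with $E\chi(v)=0$ that is close to the identity in $L^2(F)$. Under $P_{N,\tau}$, let
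$$
y_{it}=E_0y_{it}+\tau(\omega_{it}-\bar\omega)/I+v_{it}^{(\tau)},
$$
where the $v_{it}^{(\tau)}$ are i.i.d. with law $(1+\tau\bar\omega\chi)\,dF$.

For bounded $\tau$ and large $N$, this is a model of the form (2.1). The mean of $v^{(\tau)}$ is absorbed into $\alpha$. The remaining shift lies in the column space of the restricted regression, so it leaves $u_i=0$ on $S$. It changes the other inefficiencies by $O(T^{-1/2})=o(\eta)$, so they remain positive.

Put $s_1=\lim n\bar\omega^2$ and $s_2=\lim\sum(\omega_{it}-\bar\omega)^2/I$. Then
$$
\vartheta_\tau-\vartheta_0=\tau\{s_1E[v\chi(v)]+s_2+o(1)\}.
$$

If $I<\infty$, the family $f(y-a)\{1+b\chi(y-a)\}$ is differentiable in quadratic mean at $(a,b)=(0,0)$. Indeed, $\sqrt f$ has a derivative in $L^2$, $\chi$ is bounded, and translation is continuous in $L^2$. If $I=\infty$, only the bounded tilt is present, and it too is differentiable in quadratic mean.

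The perturbations tend to zero uniformly and have a bounded sum of squares. Le Cam's second lemma (Hájek and Šidák, 1967, Chapter VI) therefore gives
$$
\log\frac{dP_{N,\tau}}{dP_{N,0}}=\tau\sum\{\bar\omega\chi(v_{it})+(\omega_{it}-\bar\omega)h(v_{it})\}-\frac{\tau^2J}2+o_p(1).
$$
Here $J=s_1E\chi(v)^2+s_2$, and the sum converges in law to $N(0,J)$.

Under such an expansion, Hájek's (1972) theorem bounds the local asymptotic minimax truncated squared error for $\tau$ below by $1/J$. The resulting bound for $\vartheta$ is
$$
\frac{\{s_1E[v\chi(v)]+s_2\}^2}{s_1E\chi(v)^2+s_2}.
$$
As $\chi$ approaches the identity in $L^2(F)$, this tends to $s_1\sigma^2+s_2$, which equals $\Omega$ by (A.15). ∎
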